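# A Short Proof of Universality for Piecewise i.i.d. Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the compression of data made up of several i.i.d. pieces. Vellambi, Cameron and Hutter proved that the Krichevsky-Trofimov (KT) estimator of slowly growing Markov order is **universal almost surely** for such data. We give a short, self-contained proof of their theorem by reading the data cyclically from a random position and applying the chain rule for entropy. No typical sets, concentration bounds or tests to tell the pieces apart are needed. The argument bounds the redundancy of **every** sequence, **uniformly** in the distributions of the pieces, and so also answers two questions left open in their work.

## 1 Introduction

An archive often holds files with unrelated statistics, and a compressor may see only their concatenation. A basic model for this is a piecewise i.i.d. source, in which each file has its own letter distribution. It is natural to ask whether a compressor must model the changes between files, or whether an ordinary context model will do.

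For a single i.i.d. source, the estimator of Krichevsky and Trofimov [1] has logarithmic redundancy, and context tree weighting [2] extends this guarantee to tree sources. Codes designed for piecewise i.i.d. sources were given by Merhav [3] and Willems [4]. Vellambi, Cameron and Hutter [5] showed that no special design is needed for the per-symbol redundancy to vanish. For $m$ pieces of length $n$, the KT distribution of any order $k_n\in\omega(1)\cap o(\log n)$ achieves this almost surely.

Their proof, the only one we know of, shows that a long context identifies the distribution that produced it. It controls all substring counts by McDiarmid's inequality, attaches a Bayesian mixture to each context, and corrects the counts at the boundaries between pieces. It then bounds a divergence using strong typicality and a Fano-type inequality. Whether the redundancy is small in the worst case, and whether it is small uniformly over sources, are left open in [5].

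A separate line of work shows that a short memory can stand in for a hidden state. Feder, Merhav and Gutman [6] and Merhav and Feder [7] applied the chain rule to empirical entropies in order to compare Markov and finite-state predictors on individual sequences. Sharan et al. [8] showed that a Markov predictor of order $k$ has average excess logarithmic loss at most $(\log m)/k$ on a hidden Markov model with $m$ states. Cyclic empirical distributions are also a standard device in this area; see, e.g., [9].

In this work, we apply that chain-rule idea with the index of the current piece as the hidden state. The idea is due to the works above. Our contribution is to observe that it reduces the theorem of [5] to a few lines, and settles both open questions along the way.

Section 2 fixes the notation and states the problem. Section 3 contains the theorem, its proof and some remarks. Section 4 derives the one elementary property of the KT estimator that the proof uses.

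## 2 Notation and Problem Setup

Let $\mathcal A$ be an alphabet of $d$ letters, and let $\Delta_d$ be the set of distributions on $\mathcal A$. We write $x_{i:j}$ for $(x_i,\ldots,x_j)$, which is empty if $j<i$. Logarithms are to base 2, $0^0=1$, and $h$ is the binary entropy function.

We use only the following facts about entropy [10, Ch. 2]:

- the chain rule holds, and conditioning does not increase entropy;
- a random variable with at most $m$ values has entropy at most $\log m$;
- $H(A|B)\leqslant \mathbb E[-\log q(A|B)]$ for every conditional distribution $q$, with equality when $q$ is the law of $A$ given $B$ (Gibbs' inequality).

**Definition 1.** *An $m$-piece i.i.d. source with parameters $\theta_1,\ldots,\theta_m\in\Delta_d$ consists of independent random variables $X_{j,i}\sim\theta_j$, for $1\leqslant j\leqslant m$ and $i\in\mathbb N$. For piece length $n$, the data is the string $\boldsymbol X^{(n)}:=(X_{1,1:n},\ldots,X_{m,1:n})$ of length $N:=mn$.* ∎

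Position $t$ of the data lies in piece $\ell(t):=\lceil t/n\rceil$, which we call its **label**. The law of $\boldsymbol X^{(n)}$ is therefore

$$p(\boldsymbol x)=\prod_{t=1}^N\theta_{\ell(t)}(x_t),\qquad \boldsymbol x\in\mathcal A^N. \tag{1}$$

The parameters may coincide and may have zero entries.

### 2.1 The Krichevsky-Trofimov Estimator

After seeing $r$ letters, of which $c_a$ equal $a$, the KT estimator predicts $a$ with probability $(c_a+\frac12)/(r+\frac d2)$. A string with letter counts $\boldsymbol c=(c_a)_{a\in\mathcal A}$ and length $r$ thus receives probability

$$P_{KT}(\boldsymbol c)=\frac{\prod_{a\in\mathcal A}\prod_{i=1}^{c_a}(i-\frac12)}{\prod_{i=1}^{r}(i-1+\frac d2)}. \tag{2}$$

**Definition 2.** *The **$k$-KT distribution** on $\mathcal A^N$ predicts the first $k$ letters uniformly, and then runs a separate KT estimator for each context $\boldsymbol s\in\mathcal A^k$ of $k$ preceding letters. For $k<N$, this gives*

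$$P_{k\text{-}KT}(\boldsymbol x)=d^{-k}\prod_{\boldsymbol s\in\mathcal A^k}P_{KT}(\mathsf C_{\boldsymbol s}(\boldsymbol x)), \tag{3}$$

*where entry $a$ of $\mathsf C_{\boldsymbol s}(\boldsymbol x)$ counts the occurrences of the substring $\boldsymbol sa$ in $\boldsymbol x$.* ∎

### 2.2 Problem Statement

The **redundancy** of the $k$-KT distribution on a string $\boldsymbol x$ with $p(\boldsymbol x)>0$ is

$$\rho_k(\boldsymbol x):=\log\frac{p(\boldsymbol x)}{P_{k\text{-}KT}(\boldsymbol x)}.$$

Following [5], the $k_n$-KT distributions are called **universal almost surely** for $m$-piece i.i.d. sources if, for all $\theta_1,\ldots,\theta_m\in\Delta_d$,

$$\mathbb P\Big[\lim_{n\to\infty}n^{-1}\rho_{k_n}(\boldsymbol X^{(n)})=0\Big]=1. \tag{4}$$

## 3 Main Result

The first assertion below is Theorem 2 of [5]. The second is the finite-length bound from which we derive it.

**Theorem 1.** *Let $m\in\mathbb N$, and suppose that $k_n\to\infty$ and $k_n=o(\log n)$. Then the $k_n$-KT distributions are universal almost surely for $m$-piece i.i.d. sources.*

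*Moreover, for all $n$, all $1\leqslant k<N=mn$, all $\theta_1,\ldots,\theta_m\in\Delta_d$, and every $\boldsymbol x\in\mathcal A^N$ with $p(\boldsymbol x)>0$,*

$$\frac{\rho_k(\boldsymbol x)}{N}\leqslant\frac{\log m}{k+1}+h\Big(\frac mN\Big)+\frac{k\log d+2d^{k+1}\log(N+1)}{N}. \tag{5}$$

The intuition is as follows. A window of $k+1$ letters can be described by giving its labels first, and then coding each letter with the distribution of its own piece. Labels rarely change, so they cost about $\log m$ bits for the entire window. By the chain rule, the best Markov model of order $k$ does at least as well per letter, and the KT estimator learns that model at a small cost.

**Proof.** Fix $\boldsymbol x$ with $p(\boldsymbol x)>0$, and read positions modulo $N$. Let $T$ be uniform on $\{1,\ldots,N\}$, and put

$$Y_i:=x_{T+i},\qquad L_i:=\ell(T+i).$$

The process $(Y_i,L_i)$ is stationary, because $T+1$ is again uniform modulo $N$. All entropies below refer to the randomness of $T$ alone.

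*Step 1: The code length is bounded by a conditional entropy.* Let $q(\cdot|\boldsymbol s)$ be the law of $Y_k$ given $Y_{0:k-1}=\boldsymbol s$, chosen arbitrarily if that event has probability zero. Apply Lemma 1 of Sec. 4 to each of the $d^k$ factors $P_{KT}(\mathsf C_{\boldsymbol s}(\boldsymbol x))$ in (3), with $\theta=q(\cdot|\boldsymbol s)$. Writing $R:=k\log d+2d^{k+1}\log(N+1)$, we obtain

$$-\log P_{k\text{-}KT}(\boldsymbol x)\leqslant R+\sum_{t=1}^{N-k}\log\frac1{q(x_{t+k}|x_{t:t+k-1})}\leqslant R+N\,H(Y_k|Y_{0:k-1}). \tag{6}$$

For the second inequality, extend the sum up to $t=N$. The added terms are non-negative, and the full sum equals $N\,H(Y_k|Y_{0:k-1})$.

*Step 2: The conditional entropy is bounded through the labels.* For $0\leqslant i\leqslant k$, dropping conditions and using stationarity gives

$$H(Y_k|Y_{0:k-1})\leqslant H(Y_k|Y_{k-i:k-1})=H(Y_i|Y_{0:i-1}).$$

Summing over $i$ and using the chain rule, we get

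$$(k+1)H(Y_k|Y_{0:k-1})\leqslant H(Y_{0:k})\leqslant H(L_{0:k})+\sum_{i=0}^kH(Y_i|L_i). \tag{7}$$

By Gibbs' inequality and (1), each term of the last sum satisfies

$$H(Y_i|L_i)\leqslant\mathbb E[-\log\theta_{L_i}(Y_i)]=-\tfrac1N\log p(\boldsymbol x).$$

The labels $L_{0:k}$ are determined by $L_0$ together with the indicators of the events "position $T+i$ begins a piece", for $1\leqslant i\leqslant k$. Each of these events has probability $m/N$, so $H(L_{0:k})\leqslant\log m+k\,h(m/N)$. Dividing (7) by $k+1$ now yields

$$H(Y_k|Y_{0:k-1})\leqslant\frac{\log m}{k+1}+h\Big(\frac mN\Big)-\frac1N\log p(\boldsymbol x). \tag{8}$$

Substituting (8) into (6) proves (5).

*Step 3: The limit.* Take $k=k_n$. Since $k_n\to\infty$, $k_n=o(\log n)$ and $d^{k_n}=n^{o(1)}$, the right side of (5) tends to zero. Almost surely $p(\boldsymbol X^{(n)})>0$ for all $n$, and hence $\limsup_n n^{-1}\rho_{k_n}(\boldsymbol X^{(n)})\leqslant0$.

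For the other direction we use Barron's standard argument [11]. Since $P_{k_n\text{-}KT}$ is a probability distribution,

$$\mathbb P\big[\rho_{k_n}(\boldsymbol X^{(n)})\leqslant-2\log n\big]=\sum_{\boldsymbol x:\ p(\boldsymbol x)\leqslant n^{-2}P_{k_n\text{-}KT}(\boldsymbol x)}p(\boldsymbol x)\leqslant n^{-2}. \tag{9}$$

By the Borel-Cantelli lemma, almost surely only finitely many of these events occur. Thus $\liminf_n n^{-1}\rho_{k_n}(\boldsymbol X^{(n)})\geqslant0$ almost surely, and (4) follows. ∎

The proof has some further consequences.

- **Worst case.** The bound (5) holds for every sequence that the source can produce. Also $\max_{\boldsymbol x}\rho_k(\boldsymbol x)\geqslant0$, because $p$ and $P_{k\text{-}KT}$ both sum to one. Hence $n^{-1}\max_{\boldsymbol x}\rho_{k_n}(\boldsymbol x)\to0$, which is the worst-case statement left open in the second remark of [5, Sec. 3].

- **Uniformity.** Neither the bound in (5) nor that in (9) depends on $\theta_1,\ldots,\theta_m$. One rate therefore serves all sources, however close their pieces are to each other. This answers the question in the fourth remark of [5, Sec. 3].

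- **Unequal pieces.** Steps 1 and 2 never use that the pieces have equal length. Thus (5) holds unchanged for any division of $N$ positions into $m$ non-empty intervals.

- **Larger orders.** For $d\geqslant2$, Step 3 needs only $k_n\to\infty$ and $d^{k_n}\log n=o(n)$. For example, $k_n=\lfloor\beta\log_dn\rfloor$ works for every $0<\beta<1$.

## 4 Auxiliary Results

The following is a crude form of the classical KT bound [1]. We prove it so that the argument relies on no redundancy estimate from elsewhere.

**Lemma 1.** *For every $\theta\in\Delta_d$ and every count vector $\boldsymbol c$ with sum $r$,*

$$P_{KT}(\boldsymbol c)\geqslant(r+1)^{-2d}\prod_{a\in\mathcal A}\theta(a)^{c_a}.$$

**Proof.** For $i\geqslant1$, we have $i-\frac12\geqslant i\cdot\frac{i}{i+1}$ and $i-1+\frac d2\leqslant i+d\leqslant i\big(\frac{i+1}{i}\big)^d$. With these bounds the products in (2) telescope, giving

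$$P_{KT}(\boldsymbol c)\geqslant\frac{\prod_a\big(c_a!/(c_a+1)\big)}{r!\,(r+1)^d}\geqslant(r+1)^{-2d}\,\frac{\prod_ac_a!}{r!}.$$

Finally, $\frac{r!}{\prod_ac_a!}\prod_a\theta(a)^{c_a}\leqslant1$, because the left side is a multinomial probability. ∎

## References

[1] R. E. Krichevsky and V. K. Trofimov, "The performance of universal encoding," *IEEE Trans. Inf. Theory*, vol. 27, no. 2, pp. 199–207, 1981.

[2] F. M. J. Willems, Y. M. Shtarkov, and T. J. Tjalkens, "The context-tree weighting method: Basic properties," *IEEE Trans. Inf. Theory*, vol. 41, no. 3, pp. 653–664, 1995.

[3] N. Merhav, "On the minimum description length principle for sources with piecewise constant parameters," *IEEE Trans. Inf. Theory*, vol. 39, no. 6, pp. 1962–1967, 1993.

[4] F. M. J. Willems, "Coding for a binary independent piecewise-identically-distributed source," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, pp. 2210–2217, 1996.

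[5] B. N. Vellambi, O. Cameron, and M. Hutter, "Universal compression of piecewise i.i.d. sources," in *Proc. Data Compression Conference (DCC)*, 2018.

[6] M. Feder, N. Merhav, and M. Gutman, "Universal prediction of individual sequences," *IEEE Trans. Inf. Theory*, vol. 38, no. 4, pp. 1258–1270, 1992.

[7] N. Merhav and M. Feder, "Universal schemes for sequential decision from individual data sequences," *IEEE Trans. Inf. Theory*, vol. 39, no. 4, pp. 1280–1292, 1993.

[8] V. Sharan, S. Kakade, P. Liang, and G. Valiant, "Prediction with a short memory," in *Proc. ACM Symposium on Theory of Computing (STOC)*, 2018. arXiv:1612.02526.

[9] N. Merhav, "Lempel-Ziv complexity, empirical entropies, and chain rules," arXiv:2506.12772, 2025.

[10] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[11] A. R. Barron, "Logically smooth density estimation," Ph.D. dissertation, Stanford University, 1985.
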